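\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dw}{d_{\mathrm{w}}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\oT}{\overline{T}}
\newcommand{\oD}{\overline{\Delta}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\OP}{O_{\Prob}}
\newcommand{\oP}{o_{\Prob}}

\begin{document}

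\title{Asymptotics of sample distance multivariance:\\ limit theorems which are uniform in the number of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a fixed number $n$ of independent random vectors, the test statistics of distance multivariance and total distance multivariance converge to Gaussian quadratic forms as the sample size $N$ grows. We remove the restriction on $n$. Once the quadratic form is multiplied by the diagonal part of the statistic, the approximation holds uniformly over all $n\geq 2$. For total multivariance the only assumption is a finite first moment of each marginal. For multivariance the marginals are in addition taken from a finite family. It follows that the distribution-free tests keep their asymptotic level however fast $n$ grows.

For identically distributed marginals we compute the new factor. It falls from one to zero at an explicit multiple of $\log N$ or, for marginals such as fair coins, of $N\log N$. In the first case, given second moments, the approximation of total multivariance is uniform in $n$ even in the Kolmogorov distance, and we find the sharp threshold up to which the factor may be omitted. We also find the exact range of $n$ in which a fixed dependent block forces divergence.
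\end{abstract}

\noindent\textit{Keywords:} distance multivariance, testing independence, Gaussian quadratic form, curse of dimension, combinatorial central limit theorem, sums of random products.

\section{Introduction}

Distance multivariance and total distance multivariance \cite{BKS} measure the dependence of $n$ random vectors. The tests built on them rest on a limit theorem of B\"ottcher \cite[Theorem 2.5]{B}. Under independence the test statistics converge to Gaussian quadratic forms with mean one, and under suitable dependence they diverge. The theorem assumes bounded distances, or a first moment together with a logarithmic moment. It also keeps $n$ fixed.

The last assumption matters in practice. The cost of computing the statistics is linear in $n$, and they are meant for many variables: the simulations in \cite[Example 7.3]{B} reach $n=800$ with sample size $N=60$. Moreover, it was noticed in \cite{BB} that for larger $n$ the variance of the limit can be far below that of the statistic. The limit theorems for growing $n$ known to us concern only interactions of bounded order (Section \ref{sec:compare}). Here the full statistics are treated, without any relation between $n$ and $N$:
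\begin{itemize}
\item A \textbf{limit theorem which is uniform in $\bm n$} (Theorem \ref{thm:main}). The quadratic form has to be multiplied by one explicit factor. Only first moments are needed, and for total multivariance they are not required to be uniform in any sense. The theorem includes a necessary and sufficient condition for the classical approximation.
\item The \textbf{value of the factor} for identically distributed marginals (Theorem \ref{thm:factor}).
\item A \textbf{uniform approximation in the Kolmogorov distance} (Theorem \ref{thm:kolm}), which also captures the fluctuations when the weak limit is a constant. We prove it only for total multivariance and under further assumptions on the marginals.
\item The \textbf{range of $\bm n$ in which dependence forces divergence} (Proposition \ref{prop:div}), and the \textbf{level of the distribution-free tests} for arbitrary $n$ (Corollary \ref{cor:test}).
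\end{itemize}
The main tool is a Gaussian approximation for sums indexed by $n$ independent permutations, with a constant which does not depend on $n$ (Proposition \ref{prop:perm}). Examples are given in Section \ref{sec:ex}, and the longer proofs in Section \ref{sec:proofs}.

\section{Distance multivariance of arbitrarily many variables}\label{sec:defs}

Let $X_1,X_2,\ldots$ be non-constant random vectors, $X_i$ with values in $\R^{d_i}$. Let
$\psi_i(x)=\int(1-\cos(x\cdot t))\,\rho_i(dt)$,
where $\rho_i$ is a symmetric measure on $\R^{d_i}\setminus\{0\}$ which has full support and integrates $1\wedge|t|^2$. The sample consists of independent copies $\bm X^{(j)}=(X_i^{(j)})_{i\geq1}$, $j=1,\ldots,N$, of the sequence. We write $X_i'$ for an independent copy of $X_i$ and $[n]=\{1,\ldots,n\}$. Limits are taken as $N\to\infty$.

We use the usual Hilbert space description of such distances, see e.g.\ \cite{Ly}. Regard $H_i=L^2(\rho_i;\mathbb C)$ as a real Hilbert space and put $\phi_i(x)=(t\mapsto e^{\mathrm{i}x\cdot t}-1)$, so that $\|\phi_i(x)-\phi_i(z)\|^2=2\psi_i(x-z)$. Let
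\[
\hat a_i=\frac1{N^2}\sum_{j,k=1}^N\psi_i(X_i^{(j)}-X_i^{(k)}),\qquad
u_{ij}=\hat a_i^{-1/2}\Big(\phi_i(X_i^{(j)})-\frac1N\sum_{k=1}^N\phi_i(X_i^{(k)})\Big),\qquad \hat w_{ij}=\|u_{ij}\|^2,
\]
with $u_{ij}=0$ if $\hat a_i=0$. Then $(\mathcal A_i)_{jk}=\langle u_{ij},u_{ik}\rangle$ is the normalized doubly centered distance matrix of \cite{B}. We have $\sum_ju_{ij}=0$, and $\sum_j\hat w_{ij}=N$ unless $\hat a_i=0$. For $S\subset[n]$ define
\[
T_S=\frac1N\sum_{j,k=1}^N\prod_{i\in S}(\mathcal A_i)_{jk},\qquad
\Delta_S=\frac1N\sum_{j=1}^N\prod_{i\in S}(\mathcal A_i)_{jj}.
\]
Put $\nu=2^n-n-1$. The \textbf{test statistics} of multivariance and total multivariance, and their \textbf{diagonal parts}, are
\[
T=T_{[n]},\qquad \oT=\frac1\nu\sum_{|S|\geq2}T_S,\qquad
\Delta=\Delta_{[n]},\qquad\oD=\frac1\nu\sum_{|S|\geq2}\Delta_S .
\]
In the notation of \cite{B}, $T=N\cdot{}^N\!\mathcal M^2$ and $\oT=N\cdot{}^N\overline{\mathcal M}^2$.

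If $\E\psi_i(X_i)<\infty$, let $a_i=\E\psi_i(X_i-X_i')>0$ and $\xi_i=a_i^{-1/2}(\phi_i(X_i)-\E\phi_i(X_i))$. Put
\[
w_i=\|\xi_i\|^2=\frac2{a_i}\E(\psi_i(X_i-X_i')\mid X_i)-1,\qquad K_i=\E(\xi_i\otimes\xi_i),\qquad v_i=\tr K_i^2\in(0,1].
\]
Then $\E w_i=\tr K_i=1$. Also $w_i>0$, because $\phi_i(x)=\E\phi_i(X_i)$ would force $X_i=x$ a.s.\ by the full support of $\rho_i$. We call $X_i$ \textbf{homogeneous} if $w_i=1$ a.s. A fair coin is homogeneous, a biased one is not.

For a positive trace class operator $K$ with eigenvalues $\lambda_1\geq\lambda_2\geq\ldots$ let $Q(K)=\sum_k\lambda_kZ_k^2$. Here the $Z_k$ are independent standard normal variables, \emph{independent of the sample}. The limits for fixed $n$ are
\[
Q_n=Q\Big(\bigotimes_{i\leq n}K_i\Big),\qquad \oQ_n=Q\Big(\frac1\nu\bigoplus_{|S|\geq2}\bigotimes_{i\in S}K_i\Big).
\]
We compare the laws of nonnegative random variables by the Kolmogorov distance $\dK$ and by
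\[
\dw(Y_1,Y_2)=\sup\big\{|\E\varphi(Y_1)-\E\varphi(Y_2)|:\ \varphi\in C^3[0,\infty),\ |\varphi^{(k)}(x)|\leq(1+x)^{-2}\text{ for }0\leq k\leq3\big\}.
\]
The latter metrizes weak convergence.

\begin{theorem}[Asymptotics, uniformly in $n$]\label{thm:main}
Let $X_1,X_2,\ldots$ be independent with $\E\psi_i(X_i)<\infty$ for every $i$.
\begin{enumerate}[(a)]
\item For every $\varepsilon>0$
\[
\sup_{n\geq2}\dw\big(\oT,\ \oD\,\oQ_n\big)\to0\qquad\text{and}\qquad\sup_{n\geq2}\Prob(\oD>1+\varepsilon)\to0 .
\]
\item Let $n=n_N$ be any sequence. Then $\dw(\oT,\oQ_n)\to0$ if and only if $\oD\to1$ in probability. This is the case if $n_N$ is bounded.
\item If the pairs $(\psi_i,\text{law of }X_i)$ belong to a finite family, then (a) and (b) also hold for $T$, $\Delta$ and $Q_n$.
\end{enumerate}
\end{theorem}

For fixed $n$ the condition in (c) is no restriction. So the theorem contains both convergence statements of \cite[Theorem 2.5]{B}, without the logarithmic moment. For growing $n$ the condition cannot simply be dropped (Example \ref{ex:sparse}).

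The proof is in Section \ref{sec:pmain} and goes as follows. Given the marginal samples, each statistic is the squared norm of a sum of $N$ vectors, and the diagonal part is the sum of their squared lengths. Very long vectors may carry much of the expectation, but they do not show up in the sample. Short vectors add up to a Gaussian vector. The main work is to make this precise for all $n$, and to show that vectors of length about one carry no mass.

In the next two theorems the pair $(\psi_i,\text{law of }X_i)$ does not depend on $i$, and we drop the index. We use a parameter $b$, with $b=1$ for multivariance and $b=\frac12$ for total multivariance. The standard normal distribution function is denoted by $\Phi$.

\begin{theorem}[The diagonal factor]\label{thm:factor}
Let the $X_i$ be independent and identically distributed, with $\E[\psi(X)\log^2(1+\psi(X))]<\infty$. Put $W=1-b+bw$ and
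\begin{enumerate}[i)]
\item $h=\E(W\log W)$ and $\varsigma^2=\E(W\log^2W)-h^2$ if $X$ is not homogeneous,
\item $h=2b^2v/N$ and $\varsigma^2=2h$ if $X$ is homogeneous.
\end{enumerate}
Let
\[
\theta_{N,n}=\Phi\Big(\frac{\log N-nh}{\varsigma\sqrt n}\Big).
\]
Then $\Delta-\theta_{N,n}$ (for $b=1$) and $\oD-\theta_{N,n}$ (for $b=\frac12$) tend to $0$ in probability, uniformly in $n\geq2$.
\end{theorem}

Thus the classical approximation holds in the weak sense exactly if $(\log N-nh)/(\varsigma\sqrt n)\to\infty$. If this ratio tends to $-\infty$, the statistics tend to $0$.

Since $\oQ_n\to1$ as $n\to\infty$, the distance $\dw$ does not see the fluctuations of total multivariance for large $n$. The Kolmogorov distance does, as it is invariant under rescaling. It turns out that the same approximating variable still works.

\begin{theorem}[Asymptotics in the Kolmogorov distance]\label{thm:kolm}
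Let the $X_i$ be independent, identically distributed and not homogeneous, with $\E\psi(X)^2<\infty$. Then
\[
\sup_{n\geq2}\dK\big(\oT,\ \oD\,\oQ_n\big)\to0 .
\]
Moreover, let $n=n_N$ and
\[
\kappa=\max_{1\leq p\leq2}\frac{p-1}{\log\E(1+w)^p-\frac p2\log(1+v)}\in(0,\infty).
\]
If $\limsup n/\log N<\kappa$, then $\dK(\oT,\oQ_n)\to0$. If $\liminf n/\log N>\kappa$, then $\liminf\dK(\oT,\oQ_n)\geq\frac12$.
\end{theorem}

These theorems are proved in Sections \ref{sec:pfactor} and \ref{sec:pkolm}. The divergence of total multivariance in \cite[Theorem 2.5]{B} extends as follows. The result quantifies the averaging effect seen in \cite[Example 9.14]{B}.

\begin{proposition}[Divergence]\label{prop:div}
Let $X_1,\ldots,X_k$ be dependent with $\E\psi_i(X_i)<\infty$ for $i\leq k$. Let $n=n_N\geq k$ and $\beta>0$. If $N^\beta2^{-n}\to\infty$, then $N^\beta\cdot{}^N\overline{\mathcal M}^2=N^{\beta-1}\oT\to\infty$ a.s.

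Suppose in addition that $(X_1,\ldots,X_k),X_{k+1},X_{k+2},\ldots$ are independent and $\E\prod_{i\in S}\psi_i(X_i)<\infty$ for all $S\subset[k]$. Then $\oT=\OP(1+N2^{-n})$. So for $\beta\leq1$ the condition $N^\beta2^{-n}\to\infty$ is also necessary.
\end{proposition}

\begin{proof}
Let $S\subset[k]$ index a minimal dependent subfamily. Its multivariance is positive \cite[Theorem 2.1]{B}, and it is a.s.\ a lower bound for the limit inferior of the sample multivariance \cite[Lemma 8.5]{B}. As $\hat a_i\to a_i$, we get $\liminf T_S/N>0$ a.s. Now use $\oT\geq2^{-n}T_S$.

For the second part, the joint moments give $\Delta_S=\OP(1)$ for $S\subset[k]$, and $T_S\leq N\Delta_S$ by Cauchy--Schwarz. For $i>k$, exchangeability gives $\E(\mathcal A_i)_{jj}\leq1$ and $|\E(\mathcal A_i)_{jl}|\leq1/(N-1)$ for $j\neq l$. An entry of a positive semidefinite matrix is bounded in modulus by the mean of the two corresponding diagonal entries. Hence, for $S\not\subset[k]$, the conditional expectation of $T_S$ given the samples of $X_1,\ldots,X_k$ is at most $2\Delta_{S\cap[k]}$. Averaging over $S$ proves the claim.
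\end{proof}

\section{Comparison to other limit theorems}\label{sec:compare}

\subsection{A fixed number of variables}
It was suggested in \cite[Remark 8.4]{B} that first moments should suffice. For Euclidean distances this is \cite[Proposition 3.2]{CZ}. For $n=2$ and general distances of negative type see \cite[Theorem 2.1]{Ed}. So the case of fixed $n$ is only a small part of Theorem \ref{thm:main}, and the new content is the uniformity.

\subsection{A growing number of variables}
Sums of pairwise distance covariances or correlations are asymptotically normal as $n,N\to\infty$ \cite{YZS,LWY}. The closest result for higher orders is due to B\"ucher and Pakzad \cite{BP}. They prove asymptotic normality for rank based analogues of $\sum_{|S|=m}T_S$ with $m$ fixed, under a growth condition on $n$ if $m\geq3$. In $T$ and $\oT$ the relevant sets $S$ have $n$ and about $n/2$ elements, respectively. The summands are then products of unboundedly many factors, and this is what produces the factors $\Delta$ and $\oD$.

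\subsection{Permutation sums and random products}
Sums indexed by several independent permutations appear in Latin hypercube sampling. For a fixed number of permutations, their variance was analyzed through the Hoeffding decomposition in \cite{St}, and central limit theorems are given in \cite{Ow,Loh} and \cite[Theorem A.1]{NB}. We combine this decomposition with Lindeberg's replacement method.

Without empirical centering and scaling, the diagonal parts are essentially sums of independent random products. The phase transitions of such sums are known from the random energy model \cite{BKL,CM,Ka}. The threshold in Theorem \ref{thm:factor}.i) is the point where their law of large numbers fails, and we use the change of measure from these papers. The threshold in Theorem \ref{thm:factor}.ii) is caused by the empirical centering alone. The case distinction in Lemma \ref{lem:Lambda} is modeled on Kakutani's dichotomy \cite{Kk}, and the martingale argument in Section \ref{sec:pkolm} builds on Hall \cite{Ha}.

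\section{Testing independence of many variables}\label{sec:test}

Let $R_\alpha$ be the $(1-\alpha)$-quantile of the $\chi_1^2$-distribution. The distribution-free tests of \cite[Theorem 4.4]{B} reject independence if the statistic exceeds $R_\alpha$. They need no correction for large $n$.

\begin{corollary}[Level of the distribution-free tests]\label{cor:test}
Let $0<\alpha<0.215$. Under the assumptions of Theorem \ref{thm:main}
\[
\limsup_{N\to\infty}\ \sup_{n\geq2}\ \Prob(\oT>R_\alpha)\leq\alpha .
\]
Under the condition of Theorem \ref{thm:main}(c) the same holds for $T$.
\end{corollary}

\begin{proof}
Let $\alpha<\alpha'<0.215$. By \cite{SB}, $\Prob(Q(K)>R_{\alpha'})\leq\alpha'$ whenever $\tr K=1$. Theorem \ref{thm:main}(a) and a smooth cut-off give, uniformly in $n$,
\[
\Prob(\oT>R_\alpha)\leq\Prob\big(\oD\,\oQ_n>\tfrac12(R_\alpha+R_{\alpha'})\big)+o(1)\leq\Prob(\oQ_n>R_{\alpha'})+o(1).
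\]
Let $\alpha'\downarrow\alpha$. The proof for $T$ is the same.
\end{proof}

Tests which use the quantiles of $\oQ_n$ are more delicate. In the setting of Theorem \ref{thm:kolm} they are asymptotically exact if $\limsup n/\log N<\kappa$. If $\liminf n/\log N>\kappa$, their p-values are not asymptotically uniform.

\section{Examples}\label{sec:ex}

\begin{example}[Biased and fair coins]
Let the $X_i$ be independent Bernoulli variables with parameter $p=1-q$. Then $v=1$ and $Q_n$ is $\chi^2_1$-distributed for every $n$. The variable $w$ equals $q/p$ with probability $p$ and $p/q$ otherwise. For $p\neq\frac12$ we get $h=(q-p)\log(q/p)$ for multivariance and $h=-\frac12\log(4pq)$ for total multivariance. If $(\log N-nh)/(\varsigma\sqrt n)\to x$, then $T$ converges in distribution to $\Phi(x)\chi_1^2$.

For $p=\frac14$, the statistic $T$ collapses to $0$ at $n\approx1.82\log N$, and $\oT$ does so at $n\approx6.95\log N$. For fair coins the collapse happens only at $n\sim\frac12N\log N$ and $n\sim2N\log N$, respectively.
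\end{example}

\begin{example}[Increasingly rare events]\label{ex:sparse}
Let the $X_i$ be independent Bernoulli variables with parameters $p_i=2^{-i}$, and let $N=2^{n(n+1)/2-3}$ with $n\to\infty$. With probability tending to $1-e^{-1/8}$ some observation of $(X_1,\ldots,X_n)$ consists of ones only. The empirical frequencies satisfy $\sum_{i\leq n}\E|\hat p_i/p_i-1|\to0$. So such an observation contributes
\[
\frac1N\prod_{i\leq n}\frac{1-\hat p_i}{\hat p_i}=8\prod_{i\geq1}(1-2^{-i})+\oP(1)
\]
to $\Delta$, and this constant exceeds $2$. Thus statement (a) of Theorem \ref{thm:main} fails here for multivariance, although it holds for total multivariance.
\end{example}

\section{Further results and proofs}\label{sec:proofs}

The constants $C$ are absolute in Sections \ref{sec:pperm} and \ref{sec:pLambda}. Later they may depend on the marginals. To prove a statement uniformly in $n$ we take an arbitrary sequence $n=n_N$ and pass to subsequences. So we may assume that $n$ is constant or tends to infinity. We use the following standard facts.

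\begin{itemize}
\item Let $\Con(Y;t)=\sup_x\Prob(|Y-x|\leq t)$. For independent $Y_k$ with independent copies $Y_k'$, Esseen's form of the Kolmogorov--Rogozin inequality \cite{Es} states
\begin{equation}\label{eq:KR}
\Con\Big(\sum_kY_k;t\Big)\leq C\Big(\sum_k\E\big[1\wedge (Y_k-Y_k')^2/t^2\big]\Big)^{-1/2}.
\end{equation}
Also $\Con(Y;At)\leq(A+1)\Con(Y;t)$.
\item For martingale differences and $1\leq r\leq2$, the von Bahr--Esseen inequality \cite{vBE} states $\E|\sum Y_k|^r\leq C\sum\E|Y_k|^r$. For independent centered variables and $2\leq r\leq4$, Rosenthal's inequality \cite{HH} states $\E|\sum Y_k|^r\leq C(\sum\E Y_k^2)^{r/2}+C\sum\E|Y_k|^r$.
\item If a martingale difference array satisfies $\E\max_kY_k^2\to0$ and $\sum_kY_k^2\to2$ in probability, then $\sum_kY_k$ converges in distribution to $\mathcal N(0,2)$ \cite[Theorem 3.2]{HH}.
\item If $\tr K=\tr\tilde K$, the Hoffman--Wielandt inequality \cite{BE} gives
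\begin{equation}\label{eq:HW}
\E|Q(K)-Q(\tilde K)|^2\leq2\|K-\tilde K\|_{\HS}^2 .
\end{equation}
\end{itemize}

Let $\xi_{ij}$ and $w_{ij}$ be the values of $\xi_i$ and $w_i$ in the $j$-th observation. Put $\bar\xi_i=\frac1N\sum_j\xi_{ij}$ and $s_i^2=\hat a_i/a_i=\frac1N\sum_jw_{ij}-\|\bar\xi_i\|^2$, so that $s_iu_{ij}=\xi_{ij}-\bar\xi_i$. By exchangeability $\E(\hat w_{i1}|1-s_i^2|)\leq\E|1-s_i^2|$. Together with $\E\|\bar\xi_i\|^2=1/N$ this gives
\begin{equation}\label{eq:L1}
\E|\hat w_{i1}-w_{i1}|\leq\E\Big|\frac1N\sum_jw_{ij}-1\Big|+\frac4{\sqrt N}\to0 .
\end{equation}
For a random variable $D\geq0$ we put
\[
\Lambda(D)=\E\min(D^2/N,\,N)=\E\big[D\min(D/N,\,N/D)\big].
\]
This is increasing in $D$, and it measures the part of $\E D$ which comes from values of order $N$.

\subsection{Gaussian approximation for any number of permutations}\label{sec:pperm}

Let $\hE$ denote the average over $x\in[N]^n$. In this subsection $\|\cdot\|_r$ is the corresponding $L^r$-norm. Let $\hat\Lambda$ be defined as $\Lambda$, with $\hE$ in place of $\E$. Let $\pi_1,\ldots,\pi_n$ be independent uniform permutations of $[N]$, and put $\pi(j)=(\pi_1(j),\ldots,\pi_n(j))$.

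\begin{proposition}\label{prop:perm}
Let $N,n\geq2$.
\begin{enumerate}[(a)]
\item For every $D:[N]^n\to[0,\infty)$
\[
\E\Big[1\wedge\Big|\frac1N\sum_jD(\pi(j))-\hE(D\one_{D\leq N})\Big|\Big]\leq\hat\Lambda(D)+\sqrt{2\hat\Lambda(D)} .
\]
\item Let $f$ map $[N]^n$ into a real Hilbert space, with $\|f\|_2\leq1$ and $\hE(f\mid x_i)=0$ for all $i$. Put $D=\|f\|^2$ and $\hat K=\hE(f\otimes f\,\one_{D\leq N})$. Then
\[
\dw\Big(\Big\|\frac1{\sqrt N}\sum_jf(\pi(j))\Big\|^2,\ Q(\hat K)\Big)\leq C\Big(\sqrt{\hat\Lambda(D)}+\frac{\log N}{\sqrt N}\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Conditional expectations.} Let $\mathcal F_k=\sigma(\pi(1),\ldots,\pi(k))$ for $0\leq k<N$. Take an orthonormal basis $e_0=1,e_1,\ldots,e_{N-1}$ for the uniform distribution on $[N]$. For $l\geq1$
\[
\E\big(e_l(\pi_i(k+1))\mid\mathcal F_k\big)=-\frac1{N-k}\sum_{j\leq k}e_l(\pi_i(j)).
\]
For $l,l'\geq1$ we have $\E[e_l(\pi_i(1))e_{l'}(\pi_i(2))]=-\delta_{ll'}/(N-1)$. So these variables are centered and uncorrelated, with variance
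\[
\gamma_k=\frac k{(N-1)(N-k)}\leq\frac1{N-k}.
\]
Expand a Hilbert space valued function $g$ on $[N]^n$ in the product basis. Let $g_S$ collect the terms whose non-constant factors have indices $S$. The independence of the permutations gives
\begin{equation}\label{eq:cond}
\E\big\|\E(g(\pi(k+1))\mid\mathcal F_k)\big\|^2=\sum_{S\subset[n]}\gamma_k^{|S|}\|g_S\|_2^2 .
\end{equation}

\emph{Part (a).} Write $\hat\Lambda=\hat\Lambda(D)$ and $\mu=\hE\one_{D>N}\leq\hat\Lambda/N$. With probability at least $1-\hat\Lambda$ no $D(\pi(j))$ exceeds $N$. By \eqref{eq:cond} with $k=1$, the covariance of two different summands $(D\one_{D\leq N})(\pi(j))$ is at most $1/(N-1)$ times their variance. So their average has variance at most $\frac2N\hE(D^2\one_{D\leq N})\leq2\hat\Lambda$.

\emph{Truncation in (b).} Now $\hat\Lambda\leq1$. Let $g=f\one_{D>N}$, $g_0=\hE g$ and $g_1=\sum_ig_{\{i\}}$. By Cauchy--Schwarz, $\|g_0\|^2\leq\mu$. The summands of $g_1$ are independent and centered. Each is a function on $N$ points, so $\|g_{\{i\}}\|_4^4\leq N\|g_{\{i\}}\|_2^4$. Expanding the fourth power gives $\|g_1\|_4^4\leq(N+3)\|g_1\|_2^4\leq3N\|g_1\|_2^4$. By H\"older's inequality
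\[
\|g_1\|_2^2=\hE\langle g,g_1\rangle\leq\mu^{1/4}\|g_1\|_4\leq(3\hat\Lambda)^{1/4}\|g_1\|_2 .
\]
Hence $\|g_1\|_2^4\leq3\hat\Lambda$ and $\|g_1\|_4^4\leq9N\hat\Lambda$.

By assumption $f_S=0$ for $|S|\leq1$. So $r=f-g+g_0+g_1$ is the orthogonal projection of $f-g$ onto the components with $|S|\geq2$. Since $\|f-g\|_4^4\leq N\hat\Lambda$, we obtain
\[
\|r\|_2\leq1,\qquad\|r\|_4^4\leq CN\hat\Lambda .
\]
Moreover $\sum_jg_1(\pi(j))=0$. So with probability at least $1-\hat\Lambda$, the vectors $N^{-1/2}\sum_jf(\pi(j))$ and $N^{-1/2}\sum_jr(\pi(j))$ differ by $\sqrt Ng_0$, which has norm at most $\hat\Lambda^{1/2}$.

\emph{Replacement.} Let $\varphi$ be as in the definition of $\dw$ and $F(z)=\varphi(\|z\|^2)$. Then $F$ and its first three derivatives are bounded by $C$. The second derivative is $2\varphi'(\|z\|^2)I+4\varphi''(\|z\|^2)z\otimes z$, and its last term has Hilbert--Schmidt norm at most $C$. Let $G_1,\ldots,G_N$ be centered Gaussian vectors with covariance $\hE(r\otimes r)$, independent of each other and of the permutations. Put
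\[
z_k=N^{-1/2}\Big(\sum_{j\leq k}r(\pi(j))+\sum_{j>k+1}G_j\Big).
\]
Expand $\E F(z_k+N^{-1/2}r(\pi(k+1)))-\E F(z_k+N^{-1/2}G_{k+1})$ around $z_k$, and condition on $\mathcal F_k$ and $(G_j)_{j>k+1}$. We apply \eqref{eq:cond} to $r$ and to the centered versions of $\|r\|^2$ and $r\otimes r$. The terms of first order, the terms of second order and the remainder are then bounded by
\[
\frac{C\gamma_k}{\sqrt N},\qquad\frac{C\sqrt{\gamma_k}\,\|r\|_4^2}N,\qquad\frac{C(\|r\|_4^2+1)}{N^{3/2}},
\]
respectively. Summation over $k$ yields
\[
\Big|\E F\Big(N^{-1/2}\sum_jr(\pi(j))\Big)-\E F(G_1)\Big|\leq C\big(N^{-1/2}\log N+\hat\Lambda^{1/2}\big).
\]
Finally, $\hat K=\hE(r\otimes r)+\hE((g_0+g_1)\otimes(g_0+g_1))$ by orthogonality. The last operator has trace at most $C\hat\Lambda^{1/2}$. Add to $G_1$ an independent centered Gaussian vector with this covariance. By a second order expansion, $\E F(G_1)$ changes by at most $C\hat\Lambda^{1/2}$, and it becomes $\E\varphi(Q(\hat K))$.
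\end{proof}

\subsection{Summands of critical size}\label{sec:pLambda}

Let $b\in\{\frac12,1\}$, $W_i=1-b+bw_i$ and $\hat W_{ij}=1-b+b\hat w_{ij}$. Put $\tW_{ij}=\hat W_{ij}$ if $\hat a_i>0$, and $\tW_{ij}=1$ otherwise. Then $\hat W_{ij}\leq\tW_{ij}$, $\sum_j\tW_{ij}=N$ and $\E\tW_{ij}=1$. For fixed $i$ we have $\tW_{i1}\to1-b+bw_{i1}$ a.s., and hence in $L^1$. For $W\geq0$ with mean one and an independent copy $W'$ define
\[
\tau(W)=\E\big[WW'\,(1\wedge\log^2(W/W'))\big],
\]
where the integrand is $0$ if $WW'=0$. Let $\delta_i=\E(\sqrt{w_i}-1)^2$.

The first lemma controls the effect of the empirical centering on a nearly homogeneous variable. We drop the index $i$.

\begin{lemma}\label{lem:one}
There is an absolute $N_0$ such that for $N\geq N_0$ and $\delta\leq\frac1{64}$, with $\tau=\tau(\tW_1)$,
\[
\E\big(\tW_1\one_{\tW_1>64}\big)\leq C(\delta+\tau/N),\qquad
\E\big(\tW_1^2\one_{\tW_1\leq64}\big)\leq1+C(\delta+\tau).
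\]
\end{lemma}

\begin{proof}
Let $J=[\frac1{16},64]$ and $\omega=\E[(1+\tW_1)\one_{\tW_1\notin J}]\leq2$. Let $W_j^c$ be the point of $J$ closest to $\tW_j$. On $J^2$ we have $(x-z)^2\leq Cxz(1\wedge\log^2(x/z))$. Hence
\begin{equation}\label{eq:clip}
\Var W_1^c\leq C(\tau+\omega),\qquad|\E W_1^c-1|\leq\omega .
\end{equation}
Both claims therefore follow once we show $\omega\leq C(\delta+\tau/N)$.

We compare the $\xi_j$ with the unit vectors $\eta_j=\xi_j/\|\xi_j\|$. Put $R_j=\|\xi_j-\bar\xi\|$, $r_j=\|\eta_j-\bar\eta\|\leq2$ and $s_0^2=\frac1N\sum_jr_j^2=1-\|\bar\eta\|^2$. Since $\E\|\xi_j-\eta_j\|^2=\delta$, the triangle inequality gives
\[
\E(R_j-r_j)^2\leq\delta,\qquad\E(s-s_0)^2\leq\delta,\qquad\|\E\eta_1\|\leq\tfrac18 .
\]
Let $q=\Prob(\|\bar\eta\|>\frac14)$ and $\gamma=\E(r_1^2-r_2^2)^2$. We show
\begin{equation}\label{eq:three}
\omega\leq C(q+\delta),\qquad q\leq C\gamma/N,\qquad\gamma\leq C(\tau+\omega+\delta).
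\end{equation}
For large $N$ these three bounds give the required estimate of $\omega$.

If $s\in[\frac12,2]$ and $R_1\in[\frac12,4]$, then $\tW_1\in J$. If $\|\bar\eta\|\leq\frac14$, then $s_0\in[\frac34,1]$ and $r_1\geq\frac34$. So each of the events $\{s\notin[\frac12,2]\}$ and $\{R_1<\frac12\}$ has probability at most $q+16\delta$. By exchangeability, the first contributes at most twice its probability to $\omega$. For $s\geq\frac12$ we have $\tW_1\leq1$ if $R_1<\frac12$, and $1+\tW_1\leq5R_1^2\leq20(R_1-r_1)^2$ if $R_1>4$. This proves the first bound in \eqref{eq:three}.

Let $\zeta_j=\eta_j-\E\eta_j$ and $v_0=\E\langle\zeta_1,\zeta_2\rangle^2$. If $\|\bar\eta\|>\frac14$ and $N\geq512$, then $N^{-2}\sum_{j\neq k}\langle\zeta_j,\zeta_k\rangle\geq\frac1{64}-\frac4N\geq\frac1{128}$. Chebyshev's inequality gives $q\leq Cv_0/N^2$. On the other hand, $\langle\eta_1-\eta_2,\eta_1+\eta_2\rangle=0$, and so
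\[
r_1^2-r_2^2=-\frac2N\Big\langle\zeta_1-\zeta_2,\sum_{j\geq3}\eta_j\Big\rangle .
\]
Taking the conditional variance given $\eta_1,\eta_2$ shows $\gamma\geq8(N-2)v_0/N^2$. This proves the second bound.

The event $\{s\leq2,\ \tW_1\in J,\ \tW_2\in J\}$ has probability at least $1-\delta-2\omega$. On it, $|R_1^2-R_2^2|\leq8|W_1^c-W_2^c|$ and $|R_j^2-r_j^2|\leq C|R_j-r_j|$ for $j=1,2$. Off it, $|r_1^2-r_2^2|\leq4$. With \eqref{eq:clip} the third bound follows.
\end{proof}

\begin{lemma}\label{lem:Lambda}
Let the $X_i$ be as in Theorem \ref{thm:main}. If $b=1$, assume also the condition in part (c). Then $\Pi=\prod_{i\leq n}\tW_{i1}$ satisfies $\sup_n\Lambda(\Pi)\to0$.
\end{lemma}

\begin{proof}
Let $\Prob^*$ have density $\Pi$ with respect to $\Prob$. Under $\Prob^*$ the variables $\log\tW_{i1}$ are independent, and $\Lambda(\Pi)=\E^*e^{-|\log\Pi-\log N|}$. So it suffices to show, for each $A>0$,
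\begin{equation}\label{eq:window}
\Prob^*(|\log\Pi-\log N|\leq A)\to0 .
\end{equation}
For fixed $m$ the product $\prod_{i\leq m}\tW_{i1}$ converges in $L^1(\Prob)$, so it is bounded in $\Prob^*$-probability. This settles the case of constant $n$. Let $n\to\infty$. By \eqref{eq:KR} the probability in \eqref{eq:window} is at most
\begin{equation}\label{eq:spread}
C(A+1)\Big(\sum_{i\leq n}\tau(\tW_{i1})\Big)^{-1/2}.
\end{equation}
Fatou's lemma gives $\liminf\tau(\tW_{i1})\geq\tau(W_i)$. So we are done if $\sum_i\tau(W_i)=\infty$.

Let $\sum_i\tau(W_i)<\infty$. We claim that $\sum_i\delta_i<\infty$. For a finite family, $\tau(W_i)=0$ for large $i$. Since $w_i>0$, this means $\delta_i=0$. For $b=\frac12$ note that $(\sqrt x-\sqrt z)^2\leq2xz(1\wedge\log^2(x/z))$ if $x,z\geq\frac12$. Hence
\begin{equation}\label{eq:hell}
\Var\sqrt W\leq\tau(W)\qquad\text{if }W\geq\tfrac12 .
\end{equation}
Moreover $|\sqrt{w_i}-1|\leq4|\sqrt{W_i}-1|$ and $\E(\sqrt{W_i}-1)^2=2(1-\E\sqrt{W_i})\leq2\Var\sqrt{W_i}$. Thus $\delta_i\leq32\tau(W_i)$, and the claim follows.

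Fix $m$ with $\varepsilon_m=\sum_{i>m}\delta_i\leq\frac1{64}$, and let $\tau_*=\sum_{m<i\leq n}\tau(\tW_{i1})$. For those $N$ with $\tau_*>\sqrt{\log N}$ we use \eqref{eq:spread}. For the others we distinguish whether some factor exceeds $64$. Lemma \ref{lem:one} and Markov's inequality give
\[
\Prob^*\Big(\prod_{m<i\leq n}\tW_{i1}>\sqrt N\Big)\leq C(\varepsilon_m+\tau_*/N)+N^{-1/2}e^{C(1+\tau_*)}=C\varepsilon_m+o(1).
\]
The first $m$ factors are bounded in $\Prob^*$-probability. So the limit superior in \eqref{eq:window} is at most $C\varepsilon_m$. Let $m\to\infty$.
\end{proof}

\subsection{Proof of the uniform asymptotics (Theorem \ref{thm:main})}\label{sec:pmain}

We treat both statistics together and omit the bars. For total multivariance let $c_S=1/\nu$ for $|S|\geq2$. For multivariance let $c_{[n]}=1$ and $c_S=0$ otherwise. Put
\[
f(x)=\bigoplus_{|S|\geq2}\sqrt{c_S}\bigotimes_{i\in S}u_{ix_i},\qquad K=\bigoplus_{|S|\geq2}c_S\bigotimes_{i\in S}K_i .
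\]
Given the sample, $f$ satisfies the assumptions of Proposition \ref{prop:perm}(b). Let $D$ and $\hat K$ be as there, and let $\hat\theta=\tr\hat K\leq1$. We have $T=\|N^{-1/2}\sum_jf(j,\ldots,j)\|^2$ and $\Delta=\frac1N\sum_jD(j,\ldots,j)$.

Permuting the observations of each variable separately preserves the law of the sample and leaves $\hat K$ unchanged. In particular, each $D(x)$ has the law of $D_1=D(1,\ldots,1)$. Since $2^n\leq4\nu$, we have $D_1\leq4\Pi$. So $\E\hat\Lambda(D)=\Lambda(D_1)\leq16\Lambda(\Pi)\to0$ by Lemma \ref{lem:Lambda}. Proposition \ref{prop:perm} now yields
\begin{equation}\label{eq:reduce}
\dw(T,Q(\hat K))\to0\qquad\text{and}\qquad\Delta-\hat\theta\to0\text{ in probability}.
\end{equation}
This proves the second statement in (a). By \eqref{eq:HW}, the first follows from
\begin{equation}\label{eq:HS}
\|\hat K-\hat\theta K\|_{\HS}\to0\quad\text{in probability}.
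\end{equation}
To prove \eqref{eq:HS}, let $\hat K_i=\frac1N\sum_ju_{ij}\otimes u_{ij}$. For fixed $i$ the law of large numbers gives $\|\hat K_i-K_i\|_{\HS}\to0$ a.s. Moreover
\[
0\leq\hat K\leq\hat K^0:=\hE(f\otimes f)=\bigoplus_Sc_S\bigotimes_{i\in S}\hat K_i .
\]

\emph{Constant $n$.} By \eqref{eq:L1}, $D_1$ converges in $L^1$ to a variable with mean one. So $\E\hat\theta=\E(D_1\one_{D_1\leq N})\to1$. Since $\|\hat K^0-\hat K\|_{\HS}\leq1-\hat\theta$ and $\hat K^0\to K$, we obtain \eqref{eq:HS}, and also $\Delta\to1$.

\emph{Total multivariance, $n\to\infty$.} Both $\|\hat K\|_{\HS}\leq\|\hat K^0\|_{\HS}$ and $\|K\|_{\HS}$ are at most $\nu^{-1/2}$.

\emph{Multivariance, $n\to\infty$.} For fixed $m$ we have $\|\hat K\|_{\HS}^2\leq\prod_{i\leq m}\|\hat K_i\|_{\HS}^2\to\prod_{i\leq m}v_i$. If $\prod_iv_i=0$, then both operators in \eqref{eq:HS} tend to $0$. Otherwise, as the family is finite, there is an $m$ with $v_i=1$ for all $i>m$. For these $i$ the vectors $\xi_i$ and $u_{ij}$ lie on one line, and we regard them as scalars. Then $K=\bigotimes_{i\leq m}K_i$.

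Write $D=D_-D_+$, where $D_-$ and $D_+$ contain the factors with $i\leq m$ and $i>m$. Put $\theta_+=\hE(D_+\one_{D_+\leq N})\leq1$. The trace norm of $\hat K-\theta_+\bigotimes_{i\leq m}\hat K_i$ is at most $\hE(D|\one_{D\leq N}-\one_{D_+\leq N}|)$. If $D_-\in[1/A,A]$ and the indicators differ, then $D\in[N/A,AN]$. So the expected trace norm is at most
\[
\frac1A+\E\hE(D_-\one_{D_->A})+A\Lambda(D_1).
\]
Let $N\to\infty$ and then $A\to\infty$. By uniform integrability this bound tends to $0$. Hence $\hat K-\theta_+K\to0$ and $\hat\theta-\theta_+\to0$, which gives \eqref{eq:HS}.

\emph{Part (b).} If $\Delta\to1$, then $\dw(T,Q_n)\to0$ by (a). Conversely, let $\dw(T,Q_n)\to0$. The pairs $(\Delta,Q_n)$ are tight. Let $(\theta,Q)$ be a subsequential limit. Its components are independent, $\theta\leq1$ by (a), and $\E Q=1$ since $\E Q_n^2\leq3$. By (a), $\theta Q$ and $Q$ have the same law. Thus $\E\theta=1$, that is, $\theta=1$.\qed

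\begin{remark}[Infinite moments]
Let the $X_i$ be independent, with $\E\psi_i(X_i)=\infty$ for infinitely many $i$. Then $\dw(\oT,\oD)\to0$ and $\Prob(\oD>1+\varepsilon)\to0$ whenever both $n$ and $N$ tend to infinity.

Indeed, for such an $i$ the sample mean $M$ of $\|\phi_i(X_i)\|^2$ tends to infinity a.s. Truncation and Cauchy--Schwarz show that the sample mean of $\phi_i(X_i)$ is $o(\sqrt M)$. So $\tW_{i1}\to\frac12$ a.s., and \eqref{eq:hell} gives $\liminf\tau(\tW_{i1})\geq\frac12$. Hence \eqref{eq:spread} tends to $0$ and \eqref{eq:reduce} holds. It remains to use $\|\hat K\|_{\HS}\leq\nu^{-1/2}$.
\end{remark}

\subsection{Evaluation of the diagonal factor (Theorem \ref{thm:factor})}\label{sec:pfactor}

For constant $n$ both the diagonal part and $\theta_{N,n}$ tend to $1$. Let $n\to\infty$ and put $\Delta_n^*=\frac1N\sum_j\prod_{i\leq n}\hat W_{ij}$. For $b=1$ this is $\Delta$. For $b=\frac12$ we have $0\leq2^n\Delta_n^*-\nu\oD\leq n+1$, so $\oD-\Delta_n^*\to0$ in $L^1$. Thus we may consider $\Delta_n^*$.

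It suffices to treat $n\leq n_0=\lceil2h^{-1}\log N\rceil$. Indeed, $\sup_{n\geq n_0}\theta_{N,n}\to0$, so the result for $n_0$ and $\E\Delta^*_{n_0}\leq1$ give $\E\sqrt{\Delta_{n_0}^*}\to0$. Since $\Delta_n^*$ is a nonnegative supermartingale in $n$, the expectation $\E\sqrt{\Delta_n^*}$ does not increase with $n$.

\emph{Case i).} Truncation at $\sqrt N$ gives
\[
\E\Big|\frac1N\sum_jw_{ij}-1\Big|\leq2\E(w\one_{w>\sqrt N})+N^{-1/4}=o(1/\log N).
\]
Let $\Pi_j=\prod_{i\leq n}(1-b+bw_{ij})$. Replacing the factors one at a time and using \eqref{eq:L1}, we get $\E|\Delta_n^*-\frac1N\sum_j\Pi_j|\to0$. Under the measure with density $\Pi_1$, the variable $\log\Pi_1$ is a sum of $n$ independent identically distributed terms with mean $h>0$ and variance $\varsigma^2\in(0,\infty)$. The central limit theorem yields
\[
\E(\Pi_1\one_{\Pi_1\leq N})=\theta_{N,n}+o(1),\qquad\Lambda(\Pi_1)\to0 .
\]
Both $\Prob(\max_j\Pi_j>N)$ and the variance of $\frac1N\sum_j\Pi_j\one_{\Pi_j\leq N}$ are at most $\Lambda(\Pi_1)$. The claim follows.

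\emph{Case ii).} Now $n=O(N\log N)$ and $\|\xi_{ij}\|=1$. Let $D(x)=\prod_i\hat W_{ix_i}$. Proposition \ref{prop:perm}(a) and Lemma \ref{lem:Lambda} give $\Delta_n^*=\hE(D\one_{D\leq N})+\oP(1)$. By the bounded differences inequality, $\Prob(\|\bar\xi_i\|>N^{-1/2}+t)\leq e^{-Nt^2/2}$. So we may assume $\max_{i\leq n}\|\bar\xi_i\|\leq N^{-1/3}$. Then, uniformly in $i$ and $j$,
\[
\hat W_{ij}-1=-\frac{2b\langle\xi_{ij}-\bar\xi_i,\bar\xi_i\rangle}{1-\|\bar\xi_i\|^2}=O(N^{-1/3}).
\]
Let
\[
q_i=\frac1N\sum_j\langle\xi_{ij}-\bar\xi_i,\bar\xi_i\rangle^2=\frac1N\sum_j\langle\xi_{ij},\bar\xi_i\rangle^2-\|\bar\xi_i\|^4\leq\|\bar\xi_i\|^2 .
\]
Under the probability measure on $[N]^n$ with density $D$, the variables $\log\hat W_{ix_i}$ are independent and bounded by $CN^{-1/3}$. By Taylor expansion, their means are $2b^2q_i$ and their variances are $4b^2q_i$, up to factors $1+O(N^{-1/3})$.

We have $\E\langle\xi_{i1},\bar\xi_i\rangle^2=(1+(N-1)v)/N^2$ and $\E\|\bar\xi_i\|^4\leq3/N^2$. Hence $\E q_i=v/N+O(N^{-2})$ and $\Var q_i\leq3/N^2$. So $\log D$ has mean $nh+\oP(1)$ and variance $2nh+\oP(1)$ under this measure. The quantity $\hE(D\one_{D\leq N})$ is the probability of $\{\log D\leq\log N\}$. It equals $\theta_{N,n}+\oP(1)$, by the Berry--Esseen theorem if $nh\geq1$ and by Chebyshev's inequality if $nh<1$.\qed

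\subsection{Proof of the asymptotics in the Kolmogorov distance (Theorem \ref{thm:kolm})}\label{sec:pkolm}

For constant $n$ the claims follow from Theorem \ref{thm:main}, since $\oQ_n$ has a continuous distribution function. So let $n\to\infty$ and $n/\log N\to c\in[0,\infty]$. We compare
\[
\mathsf T=N\nu\oT\qquad\text{with}\qquad\mathsf R=N\nu\oD\,\oQ_n .
\]
Let $y=1+w$ and $\|y\|_p=(\E y^p)^{1/p}$ for $0<p\leq2$. This is larger than $1$ and strictly increasing in $p$, with $\|y\|_1=2$. In particular the denominator in the definition of $\kappa$ is positive. Put
\begin{gather*}
\sigma=(1+v)^{n/2}\leq2^{n/2},\qquad\Gamma_p=N^{1/p}\|y\|_p^n,\qquad Y_j=\prod_{i\leq n}(1+w_{ij}),\qquad P=\sum_jY_j,\\
H_{jk}=\prod_{i\leq n}(1+\langle\xi_{ij},\xi_{ik}\rangle)-1,\qquad U=\sum_{j\neq k}H_{jk}.
\end{gather*}
The kernel $H_{12}$ is centered in each argument and $\E H_{12}^2=\sigma^2-1$. Hence $U=\OP(N\sigma)$. Also $P=\OP(N2^n)$. By Cauchy--Schwarz, $|1+\langle\xi,\xi'\rangle|\leq\sqrt{yy'}$, with strict inequality if $\xi\neq\xi'$. So for each $p\in(0,2]$ there is an $\varepsilon>0$ with
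\begin{equation}\label{eq:gain}
N^2\,\E|H_{12}|^{2p}\leq Ce^{-\varepsilon n}\Gamma_p^{2p}.
\end{equation}
The coefficients of the form $\nu\oQ_n$ are at most $1$, and their squares add up to $\sigma^2-1-nv\sim\sigma^2$. By Lyapunov's theorem,
\[
\oQ_n=1+\sigma\mathsf Z_n/\nu,\qquad\text{where }\mathsf Z_n\to\mathcal N(0,2)\text{ in distribution}.
\]
Finally, consider the vectors $V_j=\bigotimes_i(1\oplus\xi_{ij})$ and $\hat V_j=\bigotimes_i(1\oplus u_{ij})$ in $\bigotimes_i(\R\oplus H_i)=\bigoplus_{S\subset[n]}\bigotimes_{i\in S}H_i$. With $\hat P=\sum_j\|\hat V_j\|^2$ we have
\begin{equation}\label{eq:rep}
\mathsf T=\Big\|\sum_j\hat V_j\Big\|^2-N^2,\qquad0\leq\hat P-N\nu\oD\leq(n+1)N .
\end{equation}

\paragraph{Step 1: removing the empirical centering for $c<\infty$.}
Put $\eta=n/\sqrt N$. We claim that
\begin{equation}\label{eq:pop}
\mathsf T=P+U+\OP\big(nN+\eta(P+|U|)\big),\qquad
\mathsf R=P+P\sigma\mathsf Z_n/\nu+\OP(nN+\eta P).
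\end{equation}
Since $\E w^2<\infty$, we have $\sum_i(\|\bar\xi_i\|+|s_i^2-1|)=\OP(\eta)$. In particular, all $s_i$ exceed $\frac12$ with probability tending to one. Define $L_i(t\oplus x)=t\oplus(x-t\bar\xi_i)/s_i$ and $L=\bigotimes_iL_i$. Then $\hat V_j=LV_j$, and in operator norm
\[
\|L-I\|\leq\prod_i(1+\|L_i-I\|)-1=\OP(\eta).
\]
So $\hat P=P(1+\OP(\eta))$. With \eqref{eq:rep} this gives the claim for $\mathsf R$.

Split $\sum_jV_j=\Sigma_1+\Sigma_2$ into the components with $|S|\leq1$ and $|S|\geq2$. Then
\[
\|\Sigma_2\|^2=P+U-N-N^2\sum_i\|\bar\xi_i\|^2=P+U+\OP(nN).
\]
The variable $\sqrt{\mathsf T}$ is the norm of the part of $L\Sigma_1+L\Sigma_2$ with $|S|\geq2$. The vector $L\Sigma_2$ has only such components. The $S$-component of $L\Sigma_1$ is $\pm N(|S|-1)\bigotimes_{i\in S}(\bar\xi_i/s_i)$. With $z=\sum_i\|\bar\xi_i\|^2/s_i^2=\OP(n/N)$, the squared norms of these components for $|S|\geq2$ add up to at most
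\[
N^2\sum_{m\geq2}(m-1)^2z^m/m!=\OP(n^2).
\]
Hence $\sqrt{\mathsf T}=\|\Sigma_2\|(1+\OP(\eta))+\OP(n)$. Squaring and using $n\|\Sigma_2\|\leq\eta\|\Sigma_2\|^2+n\sqrt N$ proves \eqref{eq:pop}.

\paragraph{Step 2: the case $c\leq\kappa$.}
Let $p\in(1,2]$ attain the maximum defining $\kappa$. Then $\log(\Gamma_p/(N\sigma))=(1-1/p)(n/\kappa-\log N)$. So
\begin{equation}\label{eq:sub}
\Gamma_p\leq e^{o(n)}N\sigma,\qquad\text{and}\qquad\Gamma_p=o(N\sigma)\text{ if }c<\kappa .
\end{equation}
The von Bahr--Esseen inequality gives $P=N2^n+\OP(\Gamma_p)$, and thus $P/(N\nu)\to1$. Moreover $\eta N2^n\leq n(2/\|y\|_p)^n\Gamma_p=o(N\sigma)$. So \eqref{eq:pop} becomes
\[
\mathsf T=P+U+\oP(N\sigma),\qquad\mathsf R=P+N\sigma\mathsf Z_n+\oP(N\sigma).
\]
Let $\mathcal G_0$ be generated by $Y_1,\ldots,Y_N$. We show below that
\begin{equation}\label{eq:condclt}
\sup_x\big|\Prob(U\leq xN\sigma\mid\mathcal G_0)-\Phi(x/\sqrt2)\big|\to0\quad\text{in probability}.
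\end{equation}
The functions $x\mapsto\E\Phi((x-P/(N\sigma))/\sqrt2)$ are uniformly Lipschitz. So by \eqref{eq:condclt} they approximate uniformly the distribution functions of both $\mathsf T/(N\sigma)$ and $\mathsf R/(N\sigma)$. Thus $\dK(\mathsf T,\mathsf R)\to0$. If $c<\kappa$, then also $P=N\nu+\oP(N\sigma)$. In that case $\nu(\oT-1)/\sigma$ has the same normal limit as $\mathsf Z_n$, and $\dK(\oT,\oQ_n)\to0$.

To prove \eqref{eq:condclt}, let $\mathcal F_k$ now be generated by $\bm X^{(1)},\ldots,\bm X^{(k)}$. Then $U/(N\sigma)$ is the sum of the martingale differences $m_k=2(N\sigma)^{-1}\sum_{j<k}H_{jk}$. For $j,l<k$
\[
\E(H_{jk}H_{lk}\mid\mathcal F_{k-1})=G_{jl}:=\prod_i(1+\langle\xi_{ij},K_1\xi_{il}\rangle)-1 .
\]
Here $0\leq G_{jj}\leq Y_j$ and $\E G_{jj}=\sigma^2-1$. The $G_{jl}$ with $j<l$ are centered and uncorrelated, with $\E G_{jl}^2\leq(1+\tr K_1^4)^n\leq\sigma^2$. Apply Rosenthal's inequality given $\bm X^{(k)}$. With \eqref{eq:gain} and \eqref{eq:sub} it yields
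\begin{equation}\label{eq:lyap}
\sum_k\E|m_k|^{2p}\leq C(N\sigma)^{-2p}\big(N^p\Gamma_p^p+e^{-\varepsilon n}\Gamma_p^{2p}\big)\to0 .
\end{equation}
Next,
\[
\sum_k\E(m_k^2\mid\mathcal F_{k-1})=\frac4{(N\sigma)^2}\sum_{j,l}(N-j\vee l)G_{jl}.
\]
The part with $j\neq l$ has mean $0$ and variance $O(\sigma^{-2})$. The mean of the part with $j=l$ tends to $2$. By the von Bahr--Esseen inequality, this part differs from its mean by $O(\Gamma_p/(N\sigma^2))=o(1)$ in $L^p$. The same inequality and \eqref{eq:lyap} show $\sum_k(m_k^2-\E(m_k^2\mid\mathcal F_{k-1}))\to0$ in $L^p$. Therefore
\begin{equation}\label{eq:mcl}
\E\max_km_k^2\to0\qquad\text{and}\qquad\sum_km_k^2\to2\text{ in probability}.
\end{equation}

We now enlarge the filtration to $\mathcal G_k=\mathcal G_0\vee\mathcal F_k$. Put
\[
m_k^\circ=\E(m_k\mid\mathcal G_{k-1})=\frac2{N\sigma}\sum_{j<k}H_{jk}^\circ,\qquad H_{jk}^\circ=\E(H_{jk}\mid\bm X^{(j)},Y_k).
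\]
The $H^\circ_{jk}$ with $j<k$ are centered and uncorrelated. Exchanging $X_{2l-1}^{(2)}$ and $X_{2l}^{(2)}$, for $l\leq n/2$, changes neither $Y_2$ nor the law of the sample. So we may average $H_{12}+1$ over all combinations of these exchanges before conditioning. The average is a product of independent factors, and each pair of indices contributes a factor with second moment
\[
\tfrac12\big((1+v)^2+1+\tr K_1^4\big)\leq(1+v)^2-v .
\]
It follows that
\[
\E\Big(\sum_km_k^\circ\Big)^2=\sum_k\E(m_k^\circ)^2\leq2\Big(1-\frac v{(1+v)^2}\Big)^{\lfloor n/2\rfloor}\to0 .
\]
Thus the $(\mathcal G_k)$-martingale differences $m_k-m_k^\circ$ also satisfy \eqref{eq:mcl}, and their sum is $U/(N\sigma)+\oP(1)$. All this remains true under $\Prob(\,\cdot\mid E_N)$ for events $E_N\in\mathcal G_0$ with $\inf_N\Prob(E_N)>0$, also along subsequences. The martingale central limit theorem gives $\Prob(U\leq xN\sigma\mid E_N)\to\Phi(x/\sqrt2)$.

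Take for $E_N$ the event that $\Prob(U\leq xN\sigma\mid\mathcal G_0)$ exceeds $\Phi(x/\sqrt2)$ by a fixed amount, or falls short of it by that amount. By the above, the probabilities of these events tend to $0$. This is \eqref{eq:condclt} for fixed $x$, and uniformity in $x$ follows by monotonicity.

\paragraph{Step 3: the case $\kappa<c<\infty$.}
Let $\lambda(q)=\log\E y^q$ and $\mu(q)=(1/c+\lambda(q))/q$, so that $\Gamma_q=e^{n\mu(q)+o(n)}$. Let $p$ be the largest minimizer of $\mu(\cdot)$ on $(0,2]$, and write $\mu=\mu(p)$. Call a term \emph{negligible} if it is $\OP(e^{n(\mu-\varepsilon)})$ for some $\varepsilon>0$.

We first show from \eqref{eq:pop} that $\mathsf T-P$ and $\mathsf R-P$ are negligible. If $p\geq1$, then $N\sigma$ is negligible because $c>\kappa$. So are $nN$, $U$ and $P\sigma/\nu$. The term $\eta P$ is negligible because $\sqrt N2^n/\Gamma_p=N^{1/2-1/p}(2/\|y\|_p)^n$ decays exponentially.

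If $p<1$, then $\E P^p\leq\Gamma_p^p$. So $\eta P$ and $P\sigma/\nu$ are negligible, and so is $nN$. Furthermore $\E|U|^{2p}\leq CN^2\E|H_{12}|^{2p}$. For $2p\leq1$ this is subadditivity. For $1<2p<2$ apply the von Bahr--Esseen inequality twice, first to the sum over $k$ and then, given $\bm X^{(k)}$, to $\sum_{j<k}H_{jk}$. So $U$ is negligible by \eqref{eq:gain}.

Next we show that for every $\varepsilon>0$
\begin{equation}\label{eq:anti}
\Con(P;t)\to0,\qquad t=e^{n(\mu-\varepsilon)} .
\end{equation}
By \eqref{eq:KR}, $\Con(\log Y_2;1)\to0$. So for large $n$, given $Y_1$, we have $|Y_1-Y_2|\geq Y_1/2$ with probability at least $\frac12$. By \eqref{eq:KR} again, it suffices to prove $N\E[1\wedge Y_1^2/t^2]\to\infty$.

Let $0<q<p$ and $z=\mu-\lambda'(q)$. Since $\mu'(q)=(\lambda'(q)-\mu(q))/q$, minimality gives $\lambda'(p-)\leq\mu$, with equality if $p<2$. As $\lambda$ is increasing and strictly convex, $0<z\leq\mu$. Under the measure with density $Y_1^qe^{-n\lambda(q)}$ we have $n^{-1}\log Y_1\to\lambda'(q)$ in probability. Using $\mu(q)\geq\mu$ we obtain
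\[
\liminf\frac1n\log\big(N\E[1\wedge Y_1^2/t^2]\big)\geq qz-2(z-\varepsilon)_+=\min\big(qz,\ 2\varepsilon-(2-q)z\big).
\]
As $q\uparrow p$ we have $(2-q)z\to0$, both for $p<2$ and for $p=2$. So the bound is positive for $q$ close to $p$. This proves \eqref{eq:anti}.

It follows that $\dK(\mathsf T,P)\to0$ and $\dK(\mathsf R,P)\to0$. If $p\geq1$, then $N\nu\oQ_n-N\nu$ is negligible, whereas $\mathsf T$ satisfies \eqref{eq:anti}. So there are intervals whose probability tends to $1$ for $\oQ_n$ and to $0$ for $\oT$. Thus $\liminf\dK(\oT,\oQ_n)\geq\frac12$. If $p<1$, then $\mu<\mu(1)$, so $\oT=\OP(\Gamma_p/\Gamma_1)\to0$ while $\oQ_n\to1$.

\paragraph{Step 4: the case $c=\infty$.}
For $j\neq k$ the absolute cosine of the angle between $\hat V_j$ and $\hat V_k$ is a product of $n$ independent identically distributed factors. Their mean tends to $\E(|1+\langle\xi,\xi'\rangle|/\sqrt{yy'})<1$. Also $\|\hat V_j\|\|\hat V_k\|\leq\hat P$. Furthermore $\E(1/\hat P)\leq(\E(1+\hat w_{11})^{-1})^n$, and $\E(1+\hat w_{11})^{-1}\to\E y^{-1}<1$. Finally, $\oQ_n=1+\OP(2^{-n/2})$. Since $n/\log N\to\infty$, \eqref{eq:rep} shows that both $\mathsf T$ and $\mathsf R$ equal $\hat P(1+\oP(1/N))$. So $\dK(\mathsf T,\mathsf R)\to0$ follows from
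\begin{equation}\label{eq:anti2}
\sup_x\Prob(|\hat P-x|\leq\hat P/N)\to0 .
\end{equation}

Fix $m$ and condition on the samples of the variables with $i>m$. Then $\hat P$ is a constant multiple of $\hat\Sigma=\sum_jp_j\prod_{i\leq m}\frac12(1+\hat w_{ij})$, for a fixed probability vector $(p_j)$. Let $F_j=\prod_{i\leq m}\frac12(1+w_{ij})$ and $\Sigma=\sum_jp_jF_j$. We have $\E\hat\Sigma\leq1$, and $\E|\hat\Sigma-\Sigma|\leq Cm/\sqrt N$ by \eqref{eq:L1}. By Markov's inequality, the conditional probability of the event in \eqref{eq:anti2} is at most
\[
\Con(\Sigma;t)+C/m+N^{-1/2},\qquad t=2m^2/\sqrt N .
\]

If some $p_j$ exceeds $N^{-1/4}$, then $\Con(\Sigma;t)\leq\Con(F_1;2m^2N^{-1/4})$. This tends to the mass of the largest atom of $F_1$. By \eqref{eq:KR} that mass is at most $\Con(\log F_1;1)\leq C/\sqrt m$.

Otherwise consider the indices $j$ with $1/(2N)\leq p_j\leq N^{-1/4}$. Their total weight is at least $\frac12$. By monotone convergence there is a $u_0=u_0(m)>0$ with
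\[
\E[1\wedge u^2(F_1-F_2)^2]\geq(u\wedge u_0)^2\Var F_1\qquad\text{for all }u>0 .
\]
For these $j$ and large $N$, both $(p_j/t)^2$ and $u_0^2$ are at least $p_j/(8m^4)$. So \eqref{eq:KR} gives $\Con(\Sigma;t)\leq Cm^2/\sqrt{\Var F_1}$.

The bounds in both cases do not depend on $(p_j)$, and $\Var F_1=(\|y\|_2/2)^{2m}-1$ grows exponentially in $m$. Letting $N\to\infty$ and then $m\to\infty$ proves \eqref{eq:anti2}. Finally, $\oT\to0$ by Theorems \ref{thm:main} and \ref{thm:factor}, while $\oQ_n\to1$. Hence $\dK(\oT,\oQ_n)\to1$.\qed

\end{document}
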